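\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title[Stationary Markov controls for degenerate diffusions]{Sufficiency and failure of stationary Markov controls in degenerate ergodic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study ergodic control of a possibly degenerate diffusion from a prescribed initial point, with Lipschitz data, bounded running cost and a Lyapunov condition. Suppose that the noise is additive and the drift is nonexpansive, that is, its one-sided Lipschitz constant satisfies $K\le0$. We prove that for each initial point and each $\eps>0$ some relaxed stationary Markov control has a strong Markov weak solution which is $\eps$-optimal among all admissible controls. The threshold is sharp. For every $K>0$ there is a smooth problem in $\R^4$ with additive noise, cost in $[0,1]$ and value $0$, in which all such solutions have cost $1$. In a variant with state dependent noise, every weak solution under every stationary Markov control has cost $1$. This gives a negative answer to a question of Suresh Kumar and Desai.
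\end{abstract}

\maketitle

\section{Introduction}

We ask whether a controller who minimizes a long run average cost from a given initial point loses anything by using only the current state. The state is governed by
\begin{equation}\label{sde}
dX_t=m(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\R^d .
\end{equation}
Here $W$ is a Wiener process and $\sigma\sigma^T$ may be singular. The control $U$ is progressively measurable and non-anticipative, with values in the space $\mathcal P(\U)$ of probability measures on a compact metric space $\U$. A weak solution $(X,U)$ is called an admissible pair. The drift and the running cost have the relaxed form $m(x,\nu)=\int\bar m(x,u)\,\nu(du)$ and $r(x,\nu)=\int\bar r(x,u)\,\nu(du)$. The cost of a pair is
\[
\rho(X,U)=\liminf_{T\to\infty}\frac1T\,E\int_0^T r(X_t,U_t)\,dt ,
\]
and $\bar\rho(X,U)$ denotes the corresponding upper limit. We use two assumptions throughout.

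\begin{assumption*}[\bf A1]
The functions $\bar m,\bar r$ are continuous, and Lipschitz in $x$ uniformly in $u$. The functions $\bar r,\sigma$ are bounded and $\sigma$ is Lipschitz. The constant $K\in\R$ satisfies
\[
\langle\bar m(x,u)-\bar m(y,u),x-y\rangle+\tfrac12\|\sigma(x)-\sigma(y)\|^2\le K|x-y|^2
\]
for all $x,y,u$, where $\|\cdot\|$ is the Hilbert--Schmidt norm.
\end{assumption*}

\begin{assumption*}[\bf L]
There are nonnegative inf-compact functions $V\in C^2(\R^d)$, $H\in C(\R^d)$ and a constant $k_0$ with
$\frac12{\rm trace}(\sigma\sigma^T\nabla^2V)+\langle\bar m(\cdot,u),\nabla V\rangle\le k_0-H$ for all $u$.
\end{assumption*}

A measurable feedback may produce several weak solutions of a degenerate equation, so two classes of pairs have to be distinguished.

\begin{definition}
An admissible pair is a \emph{feedback pair} if $U_t=u(X_t)$ for a.e.\ $t$, almost surely, for a Borel map $u:\R^d\to\mathcal P(\U)$. The map $u$ is called a stationary Markov control. A feedback pair is a \emph{Markov pair} if $X$ is also a time-homogeneous strong Markov process. This means that for some Borel family of path laws $(P_\xi)$ and every bounded stopping time $\tau$ of the natural filtration of $X$, the conditional law of $X_{\tau+\cdot}$ given the past is $P_{X_\tau}$.
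\end{definition}

Let $\rho^*_{\mathcal U}(x)$, $\rho^*_{SM}(x)$ and $\rho^*_M(x)$ be the infima of $\rho$ over the admissible, feedback and Markov pairs starting at $x$. Thus
\[
\rho^*_{\mathcal U}(x)\le\rho^*_{SM}(x)\le\rho^*_M(x).
\]

We recall what is known. For nondegenerate diffusions the three values agree \cite[Chapter 3]{ABG}. In the degenerate case, occupation measures yield an optimal stationary process with a stationary Markov control, provided the initial law is optimized as well \cite{BB,KS}. For a prescribed initial point, mimicking theorems give a time dependent Markov control, or a stationary one if the cost is discounted \cite{BB,AthBG}.

For the average cost, Suresh Kumar and Desai leave open whether $\rho^*_{\mathcal U}(x)=\rho^*_{SM}(x)$ \cite[Section 1 and Remark 4.10]{SD}. They state this equality for asymptotically flat diffusions, that is for $K<0$, on the basis of \cite[Chapter 7]{ABG}. They also state it for constant $\sigma$ under a comparison hypothesis which draws equally controlled trajectories together \cite[Theorems 3.1 and 4.12]{SD}.

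At $K=0$ trajectories need not approach each other. The value may depend on $x$, and a control may lose part of it irreversibly. For such nonexpansive systems, limit values were obtained in \cite{QR,BGQ}. In discrete time, Venel and Ziliotto \cite{VZ} constructed nearly optimal strategies which depend on the current state and on time. Our first result gives stationary controls for diffusions with additive noise.

\begin{theorem}\label{positive}
Assume (A1) with $K\le0$ and (L), and let $\sigma$ be a constant matrix of any rank. For every $x\in\R^d$ and $\eps>0$ there is a Markov pair starting at $x$ such that
\[
\bar\rho(X,U)\le\rho^*_{\mathcal U}(x)+\eps .
\]
In particular $\rho^*_{\mathcal U}=\rho^*_{SM}=\rho^*_M$ on $\R^d$.
\end{theorem}

The second result shows that no positive $K$ can be allowed, and that the question of \cite{SD} has a negative answer in general.

\begin{theorem}\label{negative}
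Let $K>0$. There are two problems with $d=4$, $\U=[0,1]$, smooth coefficients and $0\le\bar r\le1$, both satisfying (L) and (A1) with this $K$, and a point $x$, with the following properties. In both problems the infimum of $\bar\rho$ over admissible pairs starting at $x$ is $0$. Moreover:
\begin{itemize}
\item[(i)] In the first, $\sigma$ is constant, and every Markov pair starting at $x$ has $r(X_t,U_t)=1$ for all large $t$, almost surely. Hence $\rho^*_{\mathcal U}(x)=0$ and $\rho^*_M(x)=1$.
\item[(ii)] In the second, $\sigma$ depends on the state, and the same holds for every feedback pair starting at $x$. Hence $\rho^*_{\mathcal U}(x)=0$ and $\rho^*_{SM}(x)=1$.
\end{itemize}
\end{theorem}

In Theorem \ref{positive} the control depends on $x$ and $\eps$, and uniqueness for the closed loop equation is not asserted. We do not settle the case $K=0$ with state dependent $\sigma$. Nor do we decide whether $\rho^*_{SM}$ can exceed $\rho^*_{\mathcal U}$ when $\sigma$ is constant and $K>0$.

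Optimal discounted feedbacks do not prove Theorem \ref{positive}. For example, let $\dot x=-u^2x$ and $\bar r=1-x(1+u)/2$, with $x,u\in[0,1]$. The value is $1-x/2$. For every discount rate $\alpha>0$ the optimal feedback is the constant $\sqrt{1+\alpha}-1$, and its average cost is $1$.

The proof of Theorem \ref{positive} starts from the idea, used in \cite{VZ}, of approaching the support of a good ergodic measure and then imitating one of its typical trajectories. Imitation needs memory, and the work lies in removing it. Garsia's proof of the maximal ergodic inequality \cite{G} shows that a typical trajectory has a finite ``debt''. An inf-convolution, in the spirit of \cite{CLSS}, turns this debt into a potential which depends on the state alone. The potential is finite only on an open set and blows up at its boundary. A random perturbation of the control allows us to enter this set without violating the inequality which the potential imposes. Krylov's Markov selection \cite{Kr} completes the proof.

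Theorem \ref{negative} rests on a mechanism which Ross \cite{Ross} found for countable state spaces: a controller with memory can make repeated risks summable, and a stationary one cannot. Here the dynamics must also erase any memory that could be stored in the continuous state, and nonuniqueness of solutions must be made useless.

The paper is organized as follows. Section 2 studies the value of the nonexpansive problem and constructs a set of good starting points. Section 3 proves Theorem \ref{positive}, and Section 4 proves Theorem \ref{negative}. The appendix records the selection theorem that we use.

\section{Nonexpansive dynamics: the value and the debt}

In Sections 2 and 3 the hypotheses of Theorem \ref{positive} are in force. After an affine change of the cost, $0\le\bar r\le1$ and $\bar r$ is $1$-Lipschitz in $x$.

Let $\Omega$ be the product of $C([0,\infty);\R^d)$ with the compact space of relaxed control paths. Denote its coordinates by $(X,U)$, its canonical filtration by $(\cF_t)$ and its shifts by $\vartheta_t$. A law on $\Omega$ is admissible if
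\[
B_t=X_t-X_0-\int_0^tm(X_s,U_s)\,ds
\]
is an $(\cF_t)$-Brownian motion with covariance $\sigma\sigma^T$. Let $\cA(x)$ be the set of admissible laws with $X_0=x$. We use the following standard facts \cite{ENJ}. The admissible laws form a closed set, and those whose initial laws lie in a tight family are tight. If $P$ is admissible and $\tau$ is a bounded stopping time, the conditional law $P^\tau_\omega$ of $\vartheta_\tau$ given $\cF_\tau$ belongs to $\cA(X_\tau)$ almost surely. Admissible laws can be concatenated at stopping times.

If $(Y,U)$ is admissible with noise $B$, then $X_t=x+\int_0^tm(X_s,U_s)\,ds+B_t$ has a unique pathwise solution. We say that $X$ \emph{imitates} $Y$. Since $K\le0$, the distance $|X_t-Y_t|$ is nonincreasing. Put
\[
v(x)=\inf_{P\in\cA(x)}\bar\rho(P).
\]

\begin{lemma}\label{submart}
The function $v$ is $1$-Lipschitz, and $v(X_t)$ is a submartingale under every admissible law.
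\end{lemma}

\begin{proof}
Imitation gives the first assertion. Let $P\in\cA(x)$ and $\eta>0$. Choose $\eta$-optimal laws from the points of a countable dense set. Follow $P$ up to time $t$, and then imitate one of these laws whose starting point is within $\eta$ of $X_t$. Fatou's lemma gives $v(x)\le E^Pv(X_t)+3\eta$. Let $\eta\to0$ and apply the result to conditional laws.
\end{proof}

Let $Q$ be a stationary ergodic admissible law, and put $c(Q)=E^Q\int_0^1r(X_t,U_t)\,dt$. A bounded stationary submartingale is constant in time. So $v(X_t)$ equals a constant $v(Q)$, $Q$-almost surely. Conditioning on $X_0$ and using the ergodic theorem, we get $v(Q)\le c(Q)$.

\begin{lemma}\label{limit}
We have $v=\rho^*_{\mathcal U}$. Given $x$ and $\eta>0$, there are $P\in\cA(x)$ and $T_n\to\infty$ such that $T_n^{-1}\int_0^{T_n}P\circ\vartheta_t^{-1}dt$ converges to a stationary law $\bar Q$. Its ergodic decomposition $\bar Q=\int Q\,\Pi(dQ)$ consists of admissible laws, and
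\[
\sup_tE^Pv(X_t)\le v(x)+\eta,\qquad\int\big(c(Q)-v(Q)\big)\,\Pi(dQ)\le\eta .
\]
\end{lemma}

\begin{proof}
Choose $P$ with $\rho(P)\le\rho^*_{\mathcal U}(x)+\eta$, and $T_n$ along which the lower limit is attained. By (L) the averaged laws are tight. A subsequential limit $\bar Q$ is stationary and admissible.

For $s<t$, $\xi\in\R^d$ and a bounded $\cF_s$-measurable $\Xi$, consider
\[
Z=\Xi\,\big(e^{i\langle\xi,B_t-B_s\rangle}-e^{-|\sigma^T\xi|^2(t-s)/2}\big).
\]
Under $\bar Q$ the variables $Z\circ\vartheta_a$ and $Z\circ\vartheta_{a'}$ are orthogonal when $|a-a'|>t$. Hence the time averages of $Z$ tend to zero, and $E^QZ=0$ for $\Pi$-a.e.\ $Q$. Countably many such identities characterize admissibility.

Finally $E^Pv(X_t)$ is nondecreasing, so
\[
v(x)\le E^Pv(X_t)\le\int v(Q)\,d\Pi\le\int c(Q)\,d\Pi\le\rho^*_{\mathcal U}(x)+\eta\le v(x)+\eta .
\]
All the assertions follow.
\end{proof}

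Fix $x$ and $0<\eps<1/10$. Take $P$, $\bar Q$ and $\Pi$ from Lemma \ref{limit} with $\eta=\eps^2$. Put
\[
f(y,\nu)=r(y,\nu)-v(y)-\eps .
\]
The \emph{debt} of a law $P'$ is
\[
J(P')=\sup_\tau E^{P'}\int_0^\tau f(X_t,U_t)\,dt\in[0,\infty],
\]
where $\tau$ ranges over stopping times with finitely many rational values. It suffices to use those $\tau$ for which each event $\{\tau=q\}$ lies in a fixed countable algebra generating $\cF_q$. Enumerate them as $\tau_1,\tau_2,\dots$; in particular $J$ is Borel. Consider the stopping times $t+\tau_{i(\omega)}\circ\vartheta_t$, where $i(\omega)\le n$ is the best index for $(P')^t_\omega$. Letting $n\to\infty$ gives, for rational $t$,
\begin{equation}\label{dpp}
E^{P'}\Big[\int_0^tf\,ds+J\big((P')^t_\omega\big)\Big]\le J(P').
\end{equation}

Choose a finite set $\Gamma\subset\R$, with points below $0$ and above $1$ and with consecutive gaps at most $\eps$, such that $\bar Q(v(X_0)\in\Gamma)=0$. Then choose $0<\gamma<\eps/2$ so that the closed set
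\[
F=\{y:{\rm dist}(v(y),\Gamma)\ge\gamma\}
\]
satisfies $\bar Q(X_0\in F)>1-\eps$. Let $\cV$ be the set of laws $P'\in\bigcup_y\cA(y)$ which have finite debt and under which $X$ never leaves $F$. Write $y(P')$ for the starting point of $P'$, and define
\[
S=\overline{\{y(P'):P'\in\cV\}}\subset F .
\]

\begin{lemma}\label{setS}
\begin{itemize}
\item[(i)] If $P'\in\cV$, then almost surely $(P')^t_\omega\in\cV$ for all rational $t$, and $X_t\in S$ for all $t$.
\item[(ii)] The set $S$ is invariant under translation by vectors in the range of $\sigma$.
\item[(iii)] $\bar Q(X_0\in S)>1-2\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{dpp} and continuity of paths.

Let $P'\in\cV$ and let $z$ be in the range of $\sigma$. With positive probability $B$ stays close to the segment from $0$ to $z$ during a given short time $t$ and ends near $z$. On this event the drift contributes $O(t)$. By (i), $y(P')+z\in S$. This proves (ii).

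With $\Pi$-probability greater than $1-2\eps$ we have both $c(Q)-v(Q)<\eps$ and $Q(X_t\in F\ \text{for all }t)=1$. We show that each such $Q$ has $Q(X_0\in S)=1$. Extend $Q$ to two-sided time, and let $\mathcal G$ be the $\sigma$-field of the past up to time $0$. The variable $\xi=\int_0^1f\,dt$ satisfies $|\xi|\le2$ and $E\xi<0$. Set
\[
Z_0=0,\qquad Z_{n+1}=\big(E[\xi+Z_n\circ\vartheta_1\mid\mathcal G]\big)^+ .
\]
Then $Z_n$ is the value, given $\mathcal G$, of maximizing the expectation of $\int_0^\tau f\,dt$ over integer stopping times $\tau\le n$. The sequence increases to a limit $Z$. With $A_n=\{Z_{n+1}>0\}$, stationarity gives
\[
EZ_{n+1}=E[\xi+Z_n\circ\vartheta_1;A_n]\le E[\xi;A_n]+EZ_n .
\]
Thus $E[\xi;A_n]\ge0$, and so $Q(A_n^c)\ge|E\xi|/2$ for every $n$. It follows that $Q(Z=0)>0$.

The conditional law of the future given $\mathcal G$ is admissible. Rounding stopping times up to integers shows that its debt is at most $Z+2$. So it belongs to $\cV$ with positive probability. By (i), the event that $X_t\in S$ for all $t\ge0$ has positive probability. The ergodic theorem now gives $Q(X_0\in S)=1$.
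\end{proof}

\section{Construction of the stationary Markov control}

Put $D(z)={\rm dist}(z,S)$. For $z\notin S$ let $N(z)$ be the set of unit vectors $(z-y)/D(z)$, where $y$ is a nearest point of $S$. The map $N$ has closed graph over $S^c$. By Lemma \ref{setS}(ii),
\[
D(X_t)=D(X_t-B_t),\qquad N(X_t)=N(X_t-B_t).
\]
In particular $D(X_t)$ is locally Lipschitz in $t$.

Let $Y$ be a map from an open subset of a Euclidean space into $\R^d$. At a point where $Y\notin S$ and both $Y$ and $D\circ Y$ are differentiable,
\begin{equation}\label{envelope}
d(D\circ Y)=\langle n,dY\rangle\quad\text{for every }n\in N(Y).
\end{equation}
Indeed, if $y$ is a nearest point, then $|Y(\cdot)-y|-D(Y(\cdot))$ has a minimum there.

\subsection{Reaching a neighbourhood of $S$}

Given $\kappa>0$, call $z\notin S$ \emph{regular} if there is $\nu\in\mathcal P(\U)$ such that
\begin{equation}\label{regular}
\langle n,m(z,\nu)\rangle<-7\kappa,\qquad|\langle n-n',\bar m(z,u)\rangle|<\kappa
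\end{equation}
for all $n,n'\in N(z)$ and $u\in\U$. The regular points form an open set.

\begin{lemma}\label{entrance}
There are $\delta\in(0,\gamma)$, $\kappa,T>0$, a compact set $C\subset\{D=\delta\}$ of regular points and $P^1\in\cA(x)$ with the following property. If $\tau=\inf\{t:D(X_t)\le\delta\}$, then
\[
P^1(\tau\le T,\ X_\tau\in C\cup S)>1-4\eps,\qquad E^1v(X_{\tau\wedge T})\le v(x)+\eps .
\]
\end{lemma}

\begin{proof}
If $x\in S$, take $C=\emptyset$; then $\tau=0$. Otherwise fix $0<\delta_0<\min(\gamma,D(x))$. By Lemmas \ref{limit} and \ref{setS}(iii), there is $T>0$ with $P(D(X_T)<\delta_0/2)>1-2\eps$. Put $\kappa=\eps\delta_0/(16T)$.

\emph{Step 1: a random perturbation of the control.}
For $0<h<1$ take a finite $h$-net $u_1,\dots,u_l$ of $\U$. Identify the measures on it with the simplex $\Delta$. For $k\ge1$, let $\bar p_k\in\Delta$ be the average of $U$ over $[(k-1)h,kh]$, projected onto the net. Choose $\bar p_0$ arbitrarily. Let $\zeta_k$ be independent uniform points of $\Delta$, independent of $(X,U)$. On $[kh,(k+1)h)$ use the control
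\[
U^h_t=p_k=(1-h)\bar p_k+h\zeta_k .
\]
Let $X^h$ be the solution from $x$ with this control and the same noise $B$. As $h\to0$ we have $U^h\to U$ as relaxed controls. By Gronwall's inequality $X^h\to X$ uniformly on $[0,T]$, almost surely.

Fix $k$ and all the randomness except $\zeta_k$. The map $(t,\zeta_k)\mapsto Y=X^h_t-B_t$ is Lipschitz on $[kh,(k+1)h]\times\Delta$, and $\partial_tY=m(X^h_t,p_k)$. Subtract the integral equations for two values of $\zeta_k$. This shows that the derivative of $Y$ in the direction $e_i-e_j$, where it exists, equals
\[
h\int_{kh}^t\big(\bar m(X^h_s,u_i)-\bar m(X^h_s,u_j)\big)\,ds+O\big(h(t-kh)^2\big).
\]
Therefore it equals
\[
h(t-kh)\big(\bar m(X^h_t,u_i)-\bar m(X^h_t,u_j)+o(1)\big).
\]
The term $o(1)$ is bounded, uniformly in $t\le T$ and in the controls, by a quantity which depends only on $h$ and the path $B$ and tends to zero with $h$.

Apply Rademacher's theorem, \eqref{envelope} and Fubini's theorem. Almost surely, for a.e.\ $t\le T$ with $X^h_t\notin S$ and all $n,n'\in N(X^h_t)$, we obtain
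\[
\langle n-n',m(X^h_t,p_k)\rangle=0,\qquad\langle n-n',\bar m(X^h_t,u_i)-\bar m(X^h_t,u_j)\rangle=o(1).
\]
Average the second relation over $j$ with the weights $p_k$, and use continuity of $\bar m$ in $u$. There are thus random variables $\omega_h\to0$ such that, at those times,
\begin{equation}\label{normals}
\langle n,m(X^h_t,U^h_t)\rangle=\frac d{dt}D(X^h_t),\qquad\sup_u|\langle n-n',\bar m(X^h_t,u)\rangle|\le\omega_h .
\end{equation}

\emph{Step 2: choice of the level.}
Fix $h$ so small that $Ev(X^h_T)\le v(x)+\eps$ and the event
\[
\{D(X^h_T)<\delta_0/2,\ \omega_h<\kappa\}
\]
has probability greater than $1-3\eps$. On this event the Lipschitz function $g(t)=D(X^h_t)$ attains every level $\delta\in(\delta_0/2,\delta_0)$ at a first time $\tau_\delta\le T$.

The image under $g$ of the null set of times excluded in \eqref{normals} is null. The image of $\{t\le T:|g'(t)|<8\kappa\}$ has measure at most $8\kappa T=\eps\delta_0/2$. For every other level $\delta$ we have $g'(\tau_\delta)\le-8\kappa$, and so $X^h_{\tau_\delta}$ is regular.

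By Fubini's theorem there is a deterministic $\delta$ such that, with probability greater than $1-4\eps$, we have $\tau_\delta\le T$ and $X^h_{\tau_\delta}$ regular. Inner regularity of measures provides $C$. Let $P^1$ be the law of $(X^h,U^h)$. The bound on $E^1v(X_{\tau\wedge T})$ follows from Lemma \ref{submart}.
\end{proof}

\subsection{A potential which depends only on the state}

Put $O=\{D<\delta\}$, so that $\bar O=\{D\le\delta\}$. Since $S\subset F$ and $\delta<\gamma$, the function $v$ takes no value of $\Gamma$ on $\bar O$. Consequently
\begin{equation}\label{band}
\text{$v$ varies by at most $\eps$ along any continuous path in $\bar O$.}
\end{equation}
Let $\Theta(s)=\delta^3/(4\kappa(\delta^2-s))$ for $0\le s<\delta^2$, and $\Theta(s)=\infty$ for $s\ge\delta^2$. Define
\[
\Phi(z)=\inf_{P'\in\cV}\big\{J(P')+\Theta(|z-y(P')|^2)\big\},\qquad\tilde f=f-\eps=r-v-2\eps .
\]
The function $\Phi$ is finite exactly on $O$, and it is continuous as a map into $[0,\infty]$. Indeed, it is an infimum of continuous functions. Locally in $O$, its near minimizers stay in a range where $\Theta$ is Lipschitz. Finally $\Phi\ge\Theta(D^2)$.

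\begin{lemma}\label{step}
There is an open set $G\supset C$ with the following property. Let $P'\in\cV$ and $|z-y(P')|<\delta$. Then there is an admissible pair $(X,U')$ from $z$, which stays in $O$, such that for every rational $t$
\begin{equation}\label{stepineq}
E\Big[\Phi(X_t)+\int_0^t\tilde f(X_s,U'_s)\,ds\Big]\le J(P')+\Theta(|z-y(P')|^2),
\end{equation}
and such that almost surely
\begin{equation}\label{descent}
D(X_t)\le D(X_s)-3\kappa(t-s)\quad\text{whenever }s<t\text{ and }X([s,t])\subset G .
\end{equation}
The law of the pair is a Borel function of $z$.
\end{lemma}

\begin{proof}
Let $\tilde N(z)=\{(z-y)/\delta:y\in S,\ |z-y|\le\delta\}$. This map has closed graph, and it equals $N$ on $\{D=\delta\}$. Hence $C$ is covered by finitely many open balls $G_i$, disjoint from $S$, with controls $\nu_i$ for which \eqref{regular} holds for all $z\in G_i$ and $n,n'\in\tilde N(z)$.

Choose Lipschitz functions $\psi_i\ge0$, supported in $G_i$, such that $\sum\psi_i\le1$ everywhere and $\sum\psi_i=1$ on an open set $G\supset C$. Choose a Lipschitz function $\chi:\R\to[0,1]$ which is $0$ on $(-\infty,-5\kappa]$ and $1$ on $[-4\kappa,\infty)$.

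Let $(Y,U)$ have law $P'$. Solve $X_t=z+\int_0^tm(X_s,U'_s)\,ds+B_t$, where
\[
U'=U+\chi\big(\langle n,m(X,U)\rangle\big)\sum_i\psi_i(X)(\nu_i-U),\qquad n=\frac{X-Y}\delta .
\]
This is pathwise a locally Lipschitz integral equation, and $U'$ is a probability measure. Write $b=\chi(\cdots)\sum\psi_i(X)$.

As long as $|X-Y|<\delta$, Lemma \ref{setS}(i) gives $n\in\tilde N(X)$. If $b>0$, then $\langle n,m(X,U)\rangle>-5\kappa$. Using $K\le0$ and \eqref{regular}, we find
\[
\frac d{dt}|X-Y|^2\le-4\kappa\delta\,b .
\]
So the solution is global and stays in $O$. Since $\Theta'\ge1/(4\kappa\delta)$, we have $\frac d{dt}\Theta(|X-Y|^2)\le-b$. Since $2\delta<\eps$, we also have $\tilde f(X,U')\le f(Y,U)+b$. Finally
\[
\Phi(X_t)\le J\big((P')^t_\omega\big)+\Theta(|X_t-Y_t|^2).
\]
These three inequalities and \eqref{dpp} give \eqref{stepineq}.

Suppose $X\in G$. If $\chi=1$, then $\langle n,m(X,U')\rangle<-7\kappa$. If $\chi<1$, then $\langle n,m(X,U)\rangle<-4\kappa$. In both cases $\langle n,m(X,U')\rangle\le-4\kappa$. By the second inequality in \eqref{regular},
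\[
\langle X-y',m(X,U')\rangle\le-3\kappa\delta
\]
for every nearest point $y'\in S$. As $D(X)<\delta$, \eqref{envelope} yields \eqref{descent}.
\end{proof}

Let $\cC(z)$ be the set of laws in $\cA(z)$ such that, for all $s<t$,
\begin{equation}\label{constraint}
E\Big[\Phi(X_t)+\int_s^t\tilde f\,da\,\Big|\,\cF_s\Big]\le\Phi(X_s)\quad\text{a.s. on }\{X_s\in O\}.
\end{equation}
Nothing is required while the process is outside $O$.

\begin{lemma}\label{family}
\begin{itemize}
\item[(i)] The map $\cC$ has closed graph and nonempty compact convex values.
\item[(ii)] For $z\in\bar O$, some member of $\cC(z)$ satisfies \eqref{descent}. This member can be chosen as a Borel function of $z$.
\item[(iii)] Under any member of $\cC(z)$, the process never leaves $O$ after entering it.
\item[(iv)] The family $\cC$ is stable under conditioning and concatenation at bounded stopping times.
\end{itemize}
\end{lemma}

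\begin{proof}
Condition \eqref{constraint} says that
\[
E\Big[\Xi\,\psi(X_s)\Big(\Phi(X_t)+\int_s^t\tilde f\,da-\Phi(X_s)\Big)\Big]\le0
\]
for all bounded continuous $\cF_s$-measurable $\Xi\ge0$ and all $0\le\psi\in C_c(O)$, with $0\cdot\infty=0$. The integrand is lower semicontinuous and bounded below. This proves closedness and convexity, and compactness follows. Since $G$ is open, \eqref{descent} is also a closed condition on paths.

Let $z\in O$ and $h=2^{-k}$. By continuity, countably many laws in $\cV$ attain the infimum defining $\Phi$ up to $h^2$ at every point of $O$. At each time in $h\mathbb N$ select one of them measurably, and use Lemma \ref{step} for a time $h$. The resulting law satisfies \eqref{descent}. It also satisfies \eqref{constraint} for $s,t\in h\mathbb N$, with an error $h(t-s)$.

Any limit as $k\to\infty$ satisfies \eqref{descent}, and satisfies \eqref{constraint} at dyadic times. Fatou's lemma, with dyadic approximation from the right, extends \eqref{constraint} to all times. For $z\in\partial O$ take a further limit from points of $O$. A map with closed graph and nonempty compact values has a Borel selection, so (ii) follows. For $z\notin\bar O$, use any control until $\bar O$ is reached, and then use (ii). This completes (i).

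Put $M_t=\Phi(X_t)+\int_0^t\tilde f\,da$. On $\{\Phi(X_s)\le n\}$, the process $(M_t)_{t\ge s}$ is a supermartingale. It is bounded below on bounded time intervals and has continuous paths in $(-\infty,\infty]$. The maximal inequality shows that it stays finite, which proves (iii).

Let $\tau\le\tau'$ be bounded stopping times. Since $O$ is open, $\{X_\tau\in O\}$ is covered by the events $\{s\le\tau,\ \Phi(X_s)\le n\}$ with $s\ge0$ rational. Optional stopping gives
\[
E[M_{\tau'}\mid\cF_\tau]\le M_\tau\quad\text{on }\{X_\tau\in O\}.
\]
Applied to $\tau+s$ and $\tau+t$ with rational $s<t$, this proves stability under conditioning. For concatenation at $\tau$, use the first law between times $s$ and $(\tau\vee s)\wedge t$, and the continuation after that. By (iii), the process is still in $O$ at the intermediate time.
\end{proof}

\subsection{Proof of Theorem \ref{positive}}

We first construct one good member $P^2$ of $\cC(x)$. Follow the law $P^1$ of Lemma \ref{entrance} up to $\tau\wedge T$. If $\tau\le T$, continue as in Lemma \ref{family}(ii). Otherwise continue with a Borel selection from $\cC(X_T)$. The process is outside $O$ before $\tau\wedge T$, so $P^2\in\cC(x)$.

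If $X_\tau\in C$, then \eqref{descent} forces the process into $O$ immediately after $\tau$, and it remains there. If $X_\tau\in S$, it is already in $O$. Hence, for some finite $M_0$, the event
\[
A=\{\tau\le T,\ X_\tau\in C\cup S,\ \Phi(X_{T+1})\le M_0\}
\]
has $P^2(A)>1-4\eps$. For $t\ge T+1$, \eqref{constraint} and $\tilde f\ge-2$ give $E^2[\Phi(X_t);A]\le M_0+2t$. Also $v(X_t)\le v(X_\tau)+\eps$ on $A$, by \eqref{band}. Define
\[
\alpha=\frac\eps{T+1},\qquad M=\frac{M_0+2/\alpha}\eps,\qquad q=v+\min\Big(1,\frac\Phi M\Big).
\]
The function $q$ is continuous, with $v+1_{O^c}\le q\le2$. The preceding bounds give
\begin{align*}
E^2\int_0^\infty\alpha e^{-\alpha t}q(X_t)\,dt
&\le2\alpha(T+1)+8\eps+E^1v(X_{\tau\wedge T})+\eps+\frac{M_0+2/\alpha}M\\
&\le v(x)+13\eps .
\end{align*}
By Lemmas \ref{family} and \ref{krylov}, there is a Markov pair whose law $P^*$ lies in $\cC(x)$ and satisfies the same bound.

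Fix $t$. On $\{X_t\in O\}$, \eqref{constraint} and \eqref{band} give, for $T'>t$,
\[
E^*\Big[\int_t^{T'}r\,ds\,\Big|\,\cF_t\Big]\le\Phi(X_t)+(T'-t)\big(v(X_t)+3\eps\big).
\]
Elsewhere we use $r\le1$. Divide by $T'$ and apply Fatou's lemma to these bounded conditional averages. We obtain
\[
\bar\rho(P^*)\le E^*\big[v(X_t)+1_{O^c}(X_t)\big]+3\eps\le E^*q(X_t)+3\eps .
\]
Integration against $\alpha e^{-\alpha t}dt$ gives $\bar\rho(P^*)\le v(x)+16\eps$. Since $v=\rho^*_{\mathcal U}$ and $\eps$ is arbitrary, the theorem follows. \qed

\section{Beyond nonexpansive dynamics}

We now prove Theorem \ref{negative}. A phase $\theta\in\R/8\mathbb Z$ runs through a cycle of four stages: preparation, risk, reward and reset. A second coordinate $y$ is decreased during preparation, for as long as the controller wishes. A small $y$ makes the risk small and the reward long. The reset erases the information held in $y$. A third coordinate $s$ supplies the noise.

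\subsection{The model}

Choose smooth functions as follows.
\begin{itemize}
\item The function $g:\R\to[0,1]$ is positive exactly on $(-1,1)$. The function $k\ge0$ on the circle is positive exactly on $(0,1)$.
\item The functions $\chi,\chi_0$ take values in $[0,1]$. The first is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. The second is supported in $(\frac14,\frac34)$ and equals $1$ on $[\frac13,\frac23]$.
\item On $[0,2]$, the function $b$ equals $1$ near both endpoints, equals $\theta-1$ near $1$, and is positive on $(1,2]$. The function $c\ge0$ is supported in $(0,2)$, and $b+c\ge\frac12$.
\end{itemize}
For $\beta\in\{0,1\}$, $u\in[0,1]$ and $0\le y\le2$, consider
\begin{align*}
d\theta&=a(\theta,y,s,u)\,dt+\beta k(\theta)\,dW^2,\\
dy&=\big[-k(\theta)y(1-y)+\chi_0(\theta-2)y+\chi_0(\theta-6)(1-y)\big]dt,\\
ds&=-s\,dt+dW^1,
\end{align*}
where, with $\theta$ represented in $[0,8)$,
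\[
a=\begin{cases}
b(\theta)+uc(\theta),&\theta\in[0,2]\quad\text{(preparation)},\\
1-\chi(\theta-2)(1-g(s)),&\theta\in[2,3]\quad\text{(risk)},\\
1-\chi(\theta-4)(1-y),&\theta\in[4,5]\quad\text{(reward)},\\
1-\chi(\theta-6)(1-g(s)),&\theta\in[6,7]\quad\text{(reset)},\\
1,&\text{otherwise}.
\end{cases}
\]
The cost is $\bar r=1-r_0(\theta)r_1(y)$, with smooth factors taking values in $[0,1]$. The factor $r_0$ equals $1$ on $[4,5]$ and is supported in $(3,6)$. The factor $r_1$ equals $1$ for $y\le\frac14$ and $0$ for $y\ge\frac12$. The initial point $x$ is $(\theta,y,s)=(0,\frac12,0)$.

Extend the coefficients smoothly in $y$, so that for large $|y|$ the drift of $y$ is $-y$ and $a$ does not depend on $y$. Embed the circle in the plane by $z=(\cos\frac{\pi\theta}4,\sin\frac{\pi\theta}4)$, using It\^o's formula. Extend the coefficients off the circle with a cutoff, so that for large $|z|$ the drift of $z$ is $-z$, its noise vanishes, and the drift of $y$ depends only on $y$.

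This gives smooth data on $\R^4$ satisfying (A1), and (L) with $V=|z|^2+y^2+s^2$. The circle is invariant by pathwise uniqueness for a given control process. The matrix $\sigma$ is constant when $\beta=0$. Slowing time by a constant factor makes $K$ as small a positive number as we wish, and does not affect long run averages. It therefore suffices to treat the system as written.

We lift $\theta$ to $\R$. Under any control $y$ stays positive, and $\{y\ge1\}$ is absorbing, with cost $1$. Once $\theta$ has reached $8n$ or $8n+1$, it does not return below that level while $y<1$. Indeed, at these levels its noise coefficient vanishes, and its drift is bounded below by a Lipschitz function that is nonnegative there. The claim follows from It\^o's formula for the squared negative part and Gronwall's inequality. Between $8n+1$ and $8n+8$ the phase is nondecreasing while $y<1$.

\subsection{The risk and reset stages}

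\begin{lemma}\label{crossing}
Let $j\in\{2,6\}$, and let $\tau$ be a stopping time at which $\theta=j$ modulo $8$ and $y<1$. Let $\tau'$ be the time at which $\theta$ has advanced by $1$, and put $I=\int_\tau^{\tau'}\chi_0(\theta_t-j)\,dt$. There are constants $C,M,\lambda>0$ such that, conditionally on $\cF_\tau$:
\begin{itemize}
\item[(i)] $E(\tau'-\tau)\le C(1+|s_\tau|)$, $Ee^{\lambda I}\le C$ and $Es_{\tau'}^2\le C$;
\item[(ii)] for each compact interval $\Lambda\subset(M,\infty)$, the measure $P(I\in\cdot\,,\,|s_{\tau'}|\le M)$ dominates $c_\Lambda$ times Lebesgue measure on $\Lambda$, where $c_\Lambda>0$ is a constant.
\end{itemize}
\end{lemma}

\begin{proof}
In these stages $(\theta,s)$ is autonomous and uncontrolled, and $g(s)\le\dot\theta\le1$. When $\theta-j\in[\frac14,\frac34]$ we have $\dot\theta=g(s)$. So $|s|\le1$ at the first time $\theta-j$ reaches any given point of $(\frac14,\frac34]$.

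The Ornstein--Uhlenbeck process $s$ reaches $0$ in mean time at most $C(1+|s_\tau|)$. The time it needs to accumulate $\int g(s)\,dt=1$ has an exponential moment, uniformly over starting points in $[-1,1]$. This follows by summing over its independent regeneration cycles. Together with the bound $Es_{t+\varrho}^2\le Es_t^2+E\varrho$, valid when $t$ and $t+\varrho$ are stopping times, this proves (i).

After $\theta-j$ reaches $\frac13$, the process $s$ hits $2$ within time $\frac13$ with probability at least some $c_0>0$. On this event $\theta$ is then frozen, at a point where $\chi_0=1$, until $s$ returns to $1$. The duration $T_*$ of this passage has a continuous positive density on $(0,\infty)$. It is independent of the path before the passage and of the path of $(\theta,s)$ after it.

Thus, on this event, $I=I'+T_*$, where $T_*$ is independent of $(I',s_{\tau'})$. By (i), we can choose $M$ so that with probability at least $c_0/2$ the event occurs, $I'\le M$ and $|s_{\tau'}|\le M$. Convolution with the density of $T_*$ gives (ii).
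\end{proof}

We draw two consequences, valid under every admissible control.

The risk stage multiplies $y$ by $e^I$, as long as $y<1$. So there is a Borel function $p:(0,1)\to(0,1]$ such that
\begin{equation}\label{risk}
P(y\text{ reaches }1\text{ during the risk stage}\mid\cF_\tau)\ge p(y_\tau).
\end{equation}

The reset stage adds $I$ to $-\log(1-y)$. It is followed by one unit of time during which $y$ is frozen and $s$ makes a Gaussian transition. Hence there is a nonzero measure $\mu$, a multiple of Lebesgue measure on a rectangle in $(0,1)\times\R$, with the following property. If the reset stage begins at $\tau$ with $y_\tau\le\frac12$, then
\begin{equation}\label{reset}
P\big((y,s)\text{ at the start of the next cycle}\in\cdot\mid\cF_\tau\big)\ge\mu .
\end{equation}

\subsection{A control with memory}

\begin{lemma}\label{memory}
For both values of $\beta$, the infimum of $\bar\rho$ from $x$ is $0$.
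\end{lemma}

\begin{proof}
Fix $N\ge2$. In cycle $n=0,1,\dots$, use $u=0$ until $y\le e^{-2(n+N)}$, and then use $u=1$ until the cycle ends. Let $I_n$ be the integral in Lemma \ref{crossing} for the $n$th risk stage. Let $\Omega_N$ be the event that $I_n\le n+N$ in every cycle. Lemma \ref{crossing}(i) gives $P(\Omega_N^c)\le Ce^{-\lambda N}$. We estimate the duration of each cycle as long as these bounds hold.

Under $u=0$ the phase stays in $[0,1)$ modulo $8$, since $1$ is an equilibrium. Take $w\in C^2[0,1)$ equal to $-\theta$ near $0$ and to $-\log(1-\theta)$ near $1$. This function is bounded below, and
\[
bw'+\tfrac12\beta^2k^2w''\le-\tfrac12+Ck .
\]
Meanwhile $\log(y/(1-y))$ decreases at the rate $k(\theta)$. Its value at the start of the cycle is at most $1$ plus the integral $I$ of the previous reset stage. By It\^o's formula, the time spent with $u=0$ therefore has mean at most $C(n+N)$.

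With $u=1$, the phase reaches $2$ in mean time at most $4$. The second moment of $s$ is then at most $C(n+N)$. At the start of the reset stage this moment is bounded, since the time needed to cross $[3,6]$ is determined by $y$. Let $b_n$ be the time spent outside $[4,5]$ in cycle $n$. Lemma \ref{crossing}(i) now gives
\[
E[b_n;\Omega_N]\le C(n+N).
\]
By the Borel--Cantelli lemma, almost surely on $\Omega_N$ all cycles are completed and $b_n\le n^3$ for all large $n$.

On $\Omega_N$, the $n$th reward stage has $y\le e^{-(n+N)}\le\frac14$. It costs nothing and lasts at least $e^{n+N}/2$. So throughout cycle $n+1$ the average cost is at most $2e^{-n}\sum_{i\le n+1}b_i$, which tends to $0$. Hence $\bar\rho\le Ce^{-\lambda N}$. Let $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{negative}}

Consider a Markov pair if $\beta=0$, and any feedback pair if $\beta=1$. Let $\tau_n$ be the time at which $\theta$ reaches $8n$. Let $F_n$ be the event that $\tau_n<\infty$ and that $\theta$ never afterwards reaches $8n+3$ with $y<1$.

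Let $\varsigma_n$ be the time at which $\theta$ reaches $8n+1$. From then until $\theta$ reaches $8n+2$, the coordinate $y$ is frozen. Either the latter level is never reached, or \eqref{risk} applies. Thus, on $\{\tau_n<\infty,\ y_{\tau_n}<1\}$,
\begin{equation}\label{failure}
P(F_n\mid\cF_{\tau_n})\ge E\big[1_{\{\varsigma_n=\infty\}}+p(y_{\varsigma_n})1_{\{\varsigma_n<\infty\}}\,\big|\,\cF_{\tau_n}\big]>0 .
\end{equation}
Let $A_n$ be the event that $\theta$ reaches $8n-2$ with $y\le\frac12$. Suppose that some $A_n$ has positive probability, since otherwise the last paragraph of the proof applies directly. We claim that there is a Borel function $q(y,s)$, positive $\mu$-a.e.\ and independent of $n$, such that
\begin{equation}\label{q}
P(F_n\mid X_t,\ t\le\tau_n)\ge q(y_{\tau_n},s_{\tau_n})\quad\text{on }\{\tau_n<\infty,\ y_{\tau_n}<1\}.
\end{equation}

If $\beta=0$, the strong Markov property gives \eqref{q} with equality. By \eqref{failure}, $q(y_{\tau_n},s_{\tau_n})>0$ almost surely on this event. By \eqref{reset}, $q>0$ $\mu$-almost everywhere.

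If $\beta=1$, observe that $c/k$ is bounded on $[0,1-\eta]$ for every $\eta>0$, with the convention $0/0=0$. Until the phase reaches $1-\eta$ modulo $8$, Girsanov's theorem removes the control and leaves an equation with Lipschitz coefficients. So the conditional law of the process up to that time depends only on the feedback and on $(y_{\tau_n},s_{\tau_n})$, and it is a Borel function of the latter. Letting $\eta\to0$, the same holds up to $\varsigma_n$. The middle expression in \eqref{failure} is therefore a fixed positive Borel function of $(y_{\tau_n},s_{\tau_n})$. This proves \eqref{q}, however the solution behaves after $\varsigma_n$.

By \eqref{reset} and \eqref{q}, whenever $A_n$ occurs, the conditional probability of $F_n$ is at least $\int q\,d\mu>0$. The event $F_n$ excludes all later $A_{n'}$. So almost surely only finitely many $A_n$ occur.

The cost is below $1$ only when $\theta\in(3,6)$ modulo $8$ and $y<\frac12$. In that region $y$ is frozen and positive, so some $A_n$ follows in finite time. Hence $r(X_t,U_t)=1$ for all large $t$. Markov pairs exist, for instance with a constant control. Together with Lemma \ref{memory}, this proves (i) with $\beta=0$ and (ii) with $\beta=1$. \qed

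\begin{appendix}
\section{Markov selection}

The following is Krylov's selection theorem \cite{Kr}, in the form of \cite[Section 12.2]{SV} and, for relaxed controls, \cite{ENJ}. We recall the argument in order to identify the control. The notation is that of Section 2.

\begin{lemma}\label{krylov}
Let $\cC(z)\subset\cA(z)$ be nonempty compact convex sets with closed graph. Assume that the family is stable under conditioning and concatenation at bounded stopping times. Let $q\in C_b(\R^d)$, $\alpha>0$ and $x\in\R^d$. Then the minimum of $E\int_0^\infty e^{-\alpha t}q(X_t)\,dt$ over $\cC(x)$ is attained by the law of a Markov pair.
\end{lemma}

\begin{proof}
Minimize the stated functional for every starting point. Among the minimizers, successively minimize
\[
E\int_0^\infty e^{-\alpha't}\int\varphi(X_t,u)\,U_t(du)\,dt ,
\]
with $\alpha'$ running over the positive rationals and $\varphi$ over a countable dense subset of $C_0(\R^d\times\U)$. Each step preserves nonemptiness, compactness, Borel dependence on the starting point and the two stability properties \cite[Lemma 12.2.2]{SV}. Let $\cC_\infty(z)$ be the intersection of the resulting sets.

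By uniqueness of Laplace transforms, all members of $\cC_\infty(z)$ have the same one dimensional distributions of $X$. They also have the same measures $u_h(z)=E[h^{-1}\int_0^hU_t\,dt]$. Stability under conditioning then shows that $X$ is a time-homogeneous strong Markov process under any member of $\cC_\infty(x)$, and that
\[
E\Big[\frac1h\int_t^{t+h}U_s\,ds\,\Big|\,\cF_t\Big]=u_h(X_t).
\]
As $h\to0$, the left side converges to $U_t$ in measure on bounded time intervals, by Lebesgue differentiation and adaptedness of $U$. Choose $h_n\to0$ along which the convergence holds almost everywhere. Let $u(z)=\lim u_{h_n}(z)$ where this limit exists, and let $u(z)$ be a fixed measure elsewhere. Then $u$ is Borel and $U_t=u(X_t)$ almost everywhere.
\end{proof}
\end{appendix}

\end{document}
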